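# Randomized Mixture Models Approximate Normal Mixtures at the Sharp Worst-Case Rate $\exp(-\Theta(n^{3/(4d)}))$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized mixture model (MM) draws the parameters of its $n$ components at random and fits only the mixing proportions. We determine how fast such a model can approximate normal mixtures in a fixed dimension $d$. The components are normal, with means drawn from a density that is bounded below on a fixed compact support and inverse scales drawn uniformly from a fixed interval. With high probability, every mixture whose parameters lie in a given compact subset of the interior of the sampled region is approximated within $\exp(-cn^{3/(4d)})$ in Kullback-Leibler divergence. We prove a lower bound with the same exponent for every finite mixture that has a widest component, including a single normal density. The factor $3/4$ is the cost of nonnegativity, since signed weights attain $\mathcal L_1$ error $\exp(-cn^{1/d})$ for finite mixtures with interior parameters. For targets covered by both bounds, order $(\log N)^{4d/3}$ components are necessary and sufficient for a nearly parametric rate from $N$ observations.

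# 1 Introduction

Randomized neural networks replace a nonconvex training problem by a convex one, by sampling their hidden parameters. The random vector functional-link (RVFL) network is the classical example [7, 12]. Nguyen, Wang and McLachlan [15] carried this idea over to probability density functions (PDFs), and obtained a mixture model (MM) in which only the proportions are estimated.

For $z=(y,v)\in\mathbb R^d\times\mathbb R_+^d$, let $\varphi_z$ be the normal PDF with mean $y$ and covariance $\operatorname{diag}(v)$. Fix $\omega>0$ and a PDF $p_Y$ that is supported on a compact set $\mathbb K$ and bounded away from zero there. For $i\in[n]=\{1,\dots,n\}$, independently draw $Y_i$ from $p_Y$ and $W_i$ uniformly from $[0,\omega]^d$. Put $Z_i=(Y_i,W_{i1}^{-2},\dots,W_{id}^{-2})$. The randomized normal MM is

$$f_\alpha=\sum_{i=1}^n\alpha_i\varphi_{Z_i},\tag{1}$$

where $\alpha$ ranges over the unit simplex $\mathbb S_n$. We use the same notation for arbitrary real weights. For normal components, Theorem 3(b) of [15] and its proof give the following.

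**Theorem 1.** *If $f$ is continuous, $\mathbb X\subset\mathbb K$ is compact, and $\alpha_i=f(Y_i)/(np_Y(Y_i))$, then $\mathbb E\int_{\mathbb X}(f_\alpha-\mathbb Ef_\alpha)^2=O(1/n)$.*

Here $\mathbb Ef_\alpha$ is a smoothed version of $f$, and the smoothing is removed by letting $\omega\to\infty$. The simulations of [15] suggest that fitted weights do much better, even for fixed $\omega$. Their target is a three-component normal mixture. With uniform means and $\omega=200$, the weights of Theorem 1 give a Kullback-Leibler (KL) divergence of $0.165$ at $n=10000$, whereas fitted weights give $0.0067$ at $n=1000$. We ask how large this improvement can be.

Several lines of work are related. When the components may be chosen for the target, polynomial rates for Sobolev densities are given in [14], and sharp exponential rates for univariate normal location mixtures are given in [9]. For random components, the closest results concern positive quadrature. The probability that a random convex hull contains a point is bounded through Tukey depth in [6]. The error bound of [5] consists of a spectral tail and a term that decays polynomially in $n$. In [13], $O(D\log D)$ random nodes are shown to support an exact positive rule on a $D$-dimensional space, provided that the sampling density dominates a constant multiple of the Lewis density of that space. The sampling law in (1) is fixed in advance, and these results do not determine its rate.

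We show that the best simplex weights have worst-case error $\exp(-\Theta(n^{3/(4d)}))$ over normal mixtures with parameters in a compact subset of the interior of the sampled region. To our knowledge, both bounds are new. They rest on a maximum principle for the heat equation at random points. The idea of comparing the growth of a solution with the size of its positivity set comes from the elliptic theory [3, 11]. We prove the parabolic estimate that we need.

Section 2 contains the approximation results and their proofs. Section 3 applies them to density estimation, and Section 4 concludes.

# 2 Main Results

Let $\mathbb O=\operatorname{int}\mathbb K\times(\omega^{-2},\infty)^d$. Each sampled variance has PDF $v^{-3/2}/(2\omega)$ on $(\omega^{-2},\infty)$, so the PDF of $Z_i$ is bounded below on compact subsets of $\mathbb O$. Let $\mathcal M(\mathbb T)$ consist of the mixtures $\int\varphi_z\,d\pi(z)$, where $\pi$ is a probability measure on $\mathbb T$. Write $\chi^2(f,g)=\int(f-g)^2/g$.

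Say that a finite mixture $\sum_{l\ge0}\pi_l\varphi_{(y_l,v_l)}$ with positive proportions *has a widest component* if, after relabeling, $v_l\le v_0$ coordinatewise and $v_l\ne v_0$ for all $l\ge1$.

**Theorem 2.** *Fix $d$, $\omega$ and $p_Y$.*

*(a) For each compact $\mathbb T\subset\mathbb O$, there is a $c>0$ such that, for all large $n$, with probability at least $1-\exp(-n^c)$,*

$$\sup_{f\in\mathcal M(\mathbb T)}\ \inf_{\alpha\in\mathbb S_n}\chi^2(f,f_\alpha)\le\exp(-cn^{3/(4d)}).$$

*(b) Let $f$ be a finite mixture with a widest component, and let $\delta\in(0,1)$. There is a $C$ such that, for all large $n$, with probability at least $1-\delta$,*

$$\inf_{\alpha\in\mathbb S_n}\|f-f_\alpha\|_1\ge\exp(-Cn^{3/(4d)}).$$

Both parts apply to every $\varphi_z$ with $z\in\mathbb O$. They also apply to the simulation of [15] described above. There $\mathbb K=[0,1]$, the means are $0.4$, $0.5$ and $0.25$, and the inverse scales are $10\sqrt2$, $80\sqrt2$ and $80\sqrt2$.

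Part (a) comes from exact matching of moments. Write $|\cdot|$ for the maximum norm of a vector or multi-index, and for the Lebesgue measure of a set.

**Theorem 3.** *For each compact $\mathbb T\subset\mathbb O$ and $r>0$, there is a $c>0$ such that the following holds for all large $n$, with probability at least $1-\exp(-n^c)$. For every $z\in\mathbb T$, some $\alpha\in\mathbb S_n$ supported on $\{i:|Z_i-z|\le2r\}$ satisfies*

$$\int x^bf_\alpha(x)\,dx=\int x^b\varphi_z(x)\,dx\qquad\text{for all }|b|\le cn^{3/(4d)}.$$

The exponent has the following informal explanation when $d=1$. A function that separates $z$ from the sampled components solves the heat equation, with the variance as time. A window of variances of length $T$ holds about $nT$ components, and oscillating across all the means within it takes about $1/T$ degrees of freedom. These counts balance at $T=n^{-1/2}$. Suppressing the oscillation at lower variances costs a further Chebyshev factor $T^{-1/2}$, for a total degree of $T^{-3/2}=n^{3/4}$.

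Throughout the proofs, $\nu=n^{1/d}$, $n$ is large, and $\xi$ is standard normal. We write $\|\cdot\|$ for the Euclidean norm, $|b|_1=\sum_jb_j$, and $\mathbf 1=(1,\dots,1)$. Positive constants $c,C$ may change from line to line and do not depend on $n$. In Sections 2.1 and 2.2 they depend only on $d$, as do $C_1,C_2,C_3$ throughout.

## 2.1 Caloric Functions and Classical Inequalities

Let $p$ be a complex polynomial of degree at most $K$ with $\max_{[-1,1]}|p|=1$. Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|$ be the Green function of $[-1,1]$. It is harmonic off that interval, and $0\le G(\zeta)\le|\zeta|$. We use three classical inequalities [2].

- **Markov:** $|p'|\le K^2$ on $[-1,1]$.
- **Bernstein:** $|p(\zeta)|\le e^{KG(\zeta)}$ for all $\zeta\in\mathbb C$.
- **Remez:** $|p|<e^{-\eta K}$ on a proportion at most $\cosh^{-2}(\eta/2)$ of $[-1,1]$.

We also use the following form of the $\varepsilon$-net theorem.

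**(N)** *Let $\mathcal V$ be a space of real polynomials of dimension at most $D$. Suppose that the common law of $n$ independent points is at least $\beta$ times the uniform distribution on a box, where $n\beta\ge CD/\varepsilon^2$. With probability at least $1-2e^{-D}$, every member of $\mathcal V$ that is positive on a proportion at least $\varepsilon$ of the box is positive at one of the points in the box.*

Indeed, the positivity sets have VC dimension at most $D$. For $m\ge\max(D,8/\varepsilon)$ uniform points, the failure probability is at most $2(2em/D)^D2^{-\varepsilon m/2}$ [1]. The sample contains a binomial $(n,\beta)$ number of uniform points, to which Chernoff's bound applies.

Call a real function $u(y,t)$ of $2d$ variables *caloric* if $\partial_{t_j}u=\frac12\partial_{y_j}^2u$ for every $j\in[d]$. All our caloric functions extend holomorphically and are entire in $y$. Put $q_\iota(t)=\partial_y^\iota u(0,t)$ for $\iota\in\{0,1\}^d$. Taylor expansion in $y$ gives

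$$u(y,t)=\sum_\iota\sum_b\frac{2^{|b|_1}y^{2b+\iota}}{(2b+\iota)!}\,\partial^bq_\iota(t).\tag{2}$$

Conversely, (2) defines a caloric function from any real holomorphic data $q_\iota$. Cauchy's estimate and $(2b)!\ge2^{|b|_1}(b!)^2$ give

$$|u(y,t)|\le2^de^{2\|y\|^2/\rho}\max_\iota\max_{|\zeta-t|\le\rho}\rho^{|\iota|_1/2}|q_\iota(\zeta)|,\tag{3}$$

where $\zeta\in\mathbb C^d$. Denote the double maximum at $t=0$ by $[u]_\rho$.

For $K\ge1$, let $\mathcal P_K$ be the space of caloric polynomials of degree at most $K$ in each $t_j$. It is translation invariant and has dimension at most $(4K)^d$. Its members have degree at most $3K$ in each variable. Finally, put $\mathbb B(a,s)=[-a,a]^d\times[-s,0]^d$.

## 2.2 Growth and Changes of Sign

We first show that a caloric polynomial that grows rapidly backward in time must be positive on a substantial set.

**Lemma 1.** *Let $q$ be a nonconstant real polynomial of one variable, of degree at most $K$.*

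*(a) For $A\ge1$, every real $t$ outside a set of measure $10/A$ satisfies*

$$|q(t+\zeta)|\le|q(t)|\exp(AK|\zeta|+A^2K^2|\zeta|^2)\qquad\text{for all }\zeta\in\mathbb C.$$

*(b) If $\theta\in(0,1]$ and $\max_{[-1,0]}|q|>e^{\theta K}\max_{[-1/2,0]}|q|$, then the set $S=\{t\in[-2,0]:q'(t)/q(t)<-\theta K/2\}$ has measure at least $c\theta^4$.*

*Proof.* Reflect the zeros of $q$ into the closed lower half-plane to obtain $\tilde q$, with $|\tilde q|=|q|$ on $\mathbb R$. The function $F=\tilde q'/\tilde q$ has negative imaginary part in the upper half-plane, and $\operatorname{Re}F=q'/q$ on $\mathbb R$.

(a) We begin with a classical weak-type estimate (cf. [8]). For $\lambda>0$, the function $\Psi=F/(F-\mathrm i\lambda)$ is bounded in the upper half-plane. Its real part is nonnegative, and is at least $1/2$ where $|F|\ge\lambda$. The Poisson formula gives

$$\int_{\mathbb R}\operatorname{Re}\Psi=\lim_{\eta\to\infty}\pi\eta\operatorname{Re}\Psi(\mathrm i\eta)\le\pi K/\lambda.$$

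Hence $|q'/q|\le AK$ outside a set of measure $2\pi/A$.

Next remove the points within $1/(AK)$ of the real parts of the zeros $\zeta_l$ of $q$. On the remainder, $\sum_l|t-\zeta_l|^{-2}$ has integral at most $2AK^2$. It is therefore at most $2A^2K^2$ outside a further set of measure $1/A$. Now apply $\log|1+x|\le\operatorname{Re}x+|x|^2/2$ to each factor of $q(t+\zeta)/q(t)$.

(b) Put $\mu=\theta K/2$. The harmonic function $-\arg(\mu+F)$ takes values in $(0,\pi)$, and its boundary values are at most $\pi/2$ almost everywhere on $[-2,0]\setminus S$. For $t\in[-1,-1/4]$ and $0<\eta\le1/2$, the Poisson formula bounds its value at $t+\mathrm i\eta$ by $\pi/2+C(|S|/\eta+\eta)$. At such points,

$$-\operatorname{Re}F\le\mu+C(|S|/\eta+\eta)\,|\mu+F|.$$

Summing over the zeros gives $\int_{-1}^0|\mu+F(t+\mathrm i\eta)|\,dt\le CK\eta^{-1/2}$. Let $t_1\in[-1,-1/2]$ maximize $|q|$ on $[-1,0]$. Integration yields

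$$\log\frac{|\tilde q(t_1+\mathrm i\eta)|}{|\tilde q(-1/4+\mathrm i\eta)|}\le\mu+CK(|S|\eta^{-3/2}+\eta^{1/2}).$$

The numerator is at least $|q(t_1)|$. By Bernstein's inequality, the denominator is at most $e^{4K\eta}\max_{[-1/2,0]}|q|$. Thus $\theta\le C(|S|\eta^{-3/2}+\eta^{1/2})$. Take $\eta$ to be a small multiple of $\theta^2$. □

**Lemma 2.** *Let $\theta\in(0,1]$, $K\ge C\theta^{-11}$, $a^2\ge s$ and $P\in\mathcal P_K$. If*

$$\max_{\mathbb B(a,s)}|P|>e^{\theta K}\max_{\mathbb B(a,s/2)}|P|,$$

*then $P>0$ on a proportion at least $c\theta^{4d+17}$ of $\mathbb B(2a,3s)$.*

*Proof.* By parabolic scaling, take $s=1$. We first prove a claim for $d=1$. If $q=P(0,\cdot)$ satisfies the hypothesis of Lemma 1(b), then $P>0$ on a proportion at least $c\theta^{19}$ of $[-w,w]\times[-3,0]$, for some $w=w(K,\theta)\le1$.

Put $\sigma^2=1/(\theta K)$. The heat equation and integration by parts give

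$$\mathbb EP(\sigma\xi,t)=q(t+\sigma^2),\qquad\mathbb E\,\xi^2P(\sigma\xi,t)=(q+2\sigma^2q')(t+\sigma^2).$$

These numbers have opposite signs when $t+\sigma^2\in S$. Take $A$ to be a large multiple of $\theta^{-4}$. Then the set of $t\in[-3,0]$ that satisfy both $t+\sigma^2\in S$ and Lemma 1(a) has measure at least $c\theta^4$. Fix such a $t$, and put

$$h(x)=\frac{P(\sigma x,t)+P(-\sigma x,t)}{2|q(t)|},\qquad H(x)=x^ph(x)e^{-x^2/2},$$

where $p\in\{0,2\}$ is chosen so that $\int H>0$.

Cauchy's estimate with radius $\sqrt b/(AK)$ gives $|q^{(b)}(t)|\le\sqrt{b!}\,(e^2AK)^b|q(t)|$. Put $D^2=e^2A/\theta$, which has order $\theta^{-5}$. By (2), the coefficient of $x^{2b}$ in $h$ has modulus at most $D^{2b}(b!)^{-3/2}$. Since $|h(0)|=1$, it follows that $|h(1/(2D))|\ge2/3$. It also follows that $|h(x)|\le\exp(\frac32|Dx|^{4/3})$ on $\mathbb C$. Consequently,

$$\|H\|_\infty\ge cD^{-2},\qquad|H(x)|\le\exp\big(CD^4-(\operatorname{Re}x)^2/4\big)\quad\text{for }|\operatorname{Im}x|\le1,$$

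where norms are taken on $\mathbb R$.

The three-lines theorem gives $|H|\le e\|H\|_\infty$ for $|\operatorname{Im}x|\le cD^{-4}$. Hence $\|H'\|_\infty\le CD^4\|H\|_\infty$, and so $\|H\|_1\ge cD^{-4}\|H\|_\infty$. If $R$ is a large multiple of $D^2$, then $\int_{|x|>R}|H|\le\|H\|_1/4$. Because $\int H_+\ge\|H\|_1/2$, we conclude that $H>0$ on a subset of $[-R,R]$ of measure at least $cD^{-4}$.

Wherever $H(x)>0$, one of $P(\pm\sigma x,t)$ is positive. Take $w=\sigma R$, which is at most $1$ by the assumption on $K$. The proportion obtained is at least $c\theta^4D^{-6}$, which proves the claim.

For general $d$, halve the time intervals one at a time. Some halving, say the $j$th, reduces the maximum of $|P|$ by a factor exceeding $e^{\theta K/d}$. In the box preceding that halving, fix $t_j$ at a maximizer. Apply the Remez inequality successively to the other $2d-1$ variables. On a proportion at least $c\theta^{4d-2}$ of their values, $|P|$ is at least $e^{-\theta K/(2d)}$ times its maximum over that box. For each such value, the claim applies in the $(y_j,t_j)$ plane, centered at $y_j$ and with $\theta/(2d)$ in place of $\theta$. Fubini's theorem completes the proof. □

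**Lemma 3.** *There is a $\gamma=\gamma(d)\ge1$ with the following property. Let $n$ independent points have a common law with density at least $\kappa$ on $\mathbb B(2a,3s)$. Suppose that $\theta\in(0,1/2]$ and*

$$K\ge\theta^{-\gamma},\qquad s\le a^2\le Ks,\qquad n\kappa(as/K)^d\ge\theta^{-\gamma}.\tag{4}$$

*With probability at least $1-2e^{-K}$, every caloric $u$ that is nonpositive at the points in $\mathbb B(2a,3s)$ and has $[u]_{12s}\le e^K\max_{\mathbb B(a,s)}|u|$ satisfies*

$$\max_{\mathbb B(a,s)}|u|\le e^{\theta K}\max_{\mathbb B(a,s/2)}|u|.$$

*Proof.* Normalize the left side to be $1$. Truncate the Taylor series of each $q_\iota$ at degree $LK$ in each variable, and let $P_0\in\mathcal P_{LK}$ be given by (2). Applying (3) with $\rho=3s$ to the remainder shows that, on $\mathbb B(2a,3s)$,

$$|u-P_0|\le Ce^{(3d+1)K}2^{-LK}\le e^{-K}$$

for a suitable $L=L(d)$. Thus $P=P_0-e^{-K}$ is nonpositive at the points in that box.

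Suppose that the conclusion fails. The maxima of $|P|$ on $\mathbb B(a,s)$ and $\mathbb B(a,s/2)$ are then at least $1/2$ and at most $3e^{-\theta K}$, respectively. For large $\gamma$, Lemma 2 applies with $LK$ and $\theta/(2L)$. Hence $P>0$ on a proportion at least $c\theta^{4d+17}$ of $\mathbb B(2a,3s)$. For large $\gamma$, condition (4) lets us exclude this event by (N). □

## 2.3 Moment Matching

We now prove Theorem 3. Decrease $r\le1$ so that the PDF of $Z_i$ is at least some $\kappa>0$ within distance $2r$ of $\mathbb T$. Let $\epsilon>0$ be sufficiently small in terms of $d$, $r$ and $\kappa$. Let $J=2^\ell$ be the largest power of two not exceeding $\epsilon\sqrt\nu$, and put

$$k=J^{3/2},\qquad T=\epsilon/J\ge\nu^{-1/2}.$$

Fix a point within distance $r$ of $\mathbb T$, and translate it to the origin of the $(y,t)$ coordinates. In Steps 1–3 we show that, with high probability,

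$$\text{no }u\in\mathcal P_k\text{ has }u(0)>0\text{ and }u(Z_i)\le0\text{ for all }Z_i\in[-r,r]^{2d}.\tag{5}$$

We use polynomially many events, none of which depends on $u$. Each fails with probability at most $2\exp(-c\nu^{1/20})$. Work on their intersection, and suppose that such a $u$ exists.

**Step 1: time scales above $T$.** Put $a=\sqrt\epsilon$. For $0\le j\le\ell$, define

$$s_j=\epsilon2^{-j},\quad k_j=J2^{(\ell-j)/2},\quad\theta_j=2^{-(\ell-j)/(2\gamma)},\quad m_j=\log\max_{\mathbb B(a,s_j)}|u|.$$

Note that $s_\ell=T$ and that $\sum_j\theta_j$ is bounded in terms of $d$. We prove by induction that, for some $C_1\ge2$,

$$[u]_{44s_j}\le e^{m_j+C_1k_j}\quad(j\le\ell),\qquad m_j-m_{j+1}\le\theta_jk_j\quad(j<\ell).\tag{6}$$

Assume the second inequality for all indices below $j$. Let $h_i$ be the harmonic measure of $\{x\in\mathbb R:x^2>s_{i+1}\}$ in the upper half-plane, so that $h_i(\zeta)\le|\zeta|/\sqrt{s_{i+1}}$. Fix a real $y$ with $|y|\le a$. By Bernstein's inequality, the function

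$$\Phi(\zeta)=\log|u(y,-\zeta_1^2,\dots,-\zeta_d^2)|-2k\sum_{l=1}^dG(\zeta_l/a)$$

is at most $m_0$ on $\mathbb C^d$. For real $\zeta$ with $|\zeta|^2\le s_i$, it is at most $m_i$. The induction hypothesis therefore gives

$$\Phi(\zeta)\le m_j+\sum_{l=1}^d\sum_{i<j}\theta_ik_ih_i(\zeta_l)$$

on $\mathbb R^d$. As $\Phi$ is bounded above and subharmonic in each variable, this inequality extends to the product of the upper half-planes.

Since $k\sqrt{s_j}/a=k_i\sqrt{s_j/s_i}=k_j$, we obtain $\log|u(y,t)|\le m_j+Ck_j$ for complex $|t|\le44s_j$, with $C=C(d)$. Markov's inequality in $y$ then bounds $[u]_{44s_j}$ at the cost of a factor $(Ck^2)^d\le e^{CJ}$. This proves the first inequality in (6).

For the second, apply Lemma 3 with $s=s_j$, $K=C_1k_j$ and $\theta=\theta_j/C_1$. Condition (4) holds for small $\epsilon$ and large $n$, because

$$\theta^{-\gamma}=C_1^\gamma2^{(\ell-j)/2},\qquad\frac{a^2}{s_j}=2^j\le J,\qquad\frac{\nu as_j}{K}\ge\frac{2^{(\ell-j)/2}}{C_1\sqrt\epsilon}.$$

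This completes the induction.

Normalize $u$ so that $m_\ell=0$, and define $M(s)=\mathbb E|u(\sqrt s\xi,-s\mathbf 1)|$. We claim that

$$\mathbb E\,u(\sqrt s\xi,-s\mathbf 1)^2\le e^{2C_2J}\quad(0<s\le4T),\qquad M(2T)\ge e^{-C_2J}.\tag{7}$$

By (6) and (3) with $\rho=40T$, we have $|u(y,t)|\le\exp(CJ+\|y\|^2/(20T))$ for $|t|\le4T$ and all real $y$. This gives the first bound.

For the second, choose $(y,t)\in\mathbb B(a,T)$ with $|u(y,t)|=1$. The ratio $\Lambda=\varphi_{(y,t+2T\mathbf 1)}/\varphi_{(0,2T\mathbf 1)}$ satisfies $\Lambda(x)\le2^{d/2}e^{x^\top y/(2T)}$. Under $\varphi_{(0,2T\mathbf 1)}$, therefore, $\mathbb E\Lambda^4\le4^de^{4dJ}$. With $g=u(\cdot,-2T\mathbf 1)$, Hölder's inequality gives

$$1\le\mathbb E(|g|\Lambda)\le M(2T)^{1/2}(\mathbb Eg^2)^{1/4}(\mathbb E\Lambda^4)^{1/4},$$

which proves (7).

**Step 2: time scales below $T$.** Put

$$B=2^{15},\qquad T_i=2^{1-i}T,\qquad K_i=2C_2JB^{-i},\qquad\lambda_i=\nu T_i^{3/2}.$$

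Let $I$ be the first index with $K_I\le\nu^{1/20}$. Then $B^I\le\sqrt\nu$, and for $i\le I$,

$$K_i\ge\nu^{1/20}/B,\qquad\lambda_i\ge\nu^{1/5},\qquad\lambda_i^2/K_i\ge1/(2C_2\epsilon).\tag{8}$$

We prove by induction that

$$M(2T_i)\le e^{K_i}M(T_i)\qquad(0\le i\le I).\tag{9}$$

The case $i=0$ follows from (7). Assume (9) up to some $i\le I$, and write $s=T_i$. Consider the Appell transform (see [16])

$$U(x,\tau)=\varphi_{(0,\tau)}(x)\,u(\sqrt s\,x/\tau,-s/\tau),\qquad\tau\in\mathbb R_+^d,$$

where division is coordinatewise. This transform sends $\exp\sum_j(\zeta_jy_j+\zeta_j^2t_j/2)$ to $\varphi_{(\sqrt s\zeta,\tau)}(x)$. Differentiating in $\zeta$ shows that $U$ is a finite combination of $x$-derivatives of $\varphi_{(0,\tau)}$. Thus $U$ is caloric, evolves by normal convolution, and has $\int U(x,\tau)\,dx=u(0)>0$.

Put $\Gamma(p)=\|U(\cdot,p\mathbf 1)\|_1=M(s/p)$ and $X=r/(4\sqrt s)$. The induction hypothesis gives

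$$\Gamma(1/2)\le e^{K_i}\Gamma(1),\qquad\Gamma(1)\ge e^{-2C_2J}.$$

Also $r^2J/(32\epsilon)\le X^2\le\nu$. For small $\epsilon$, (7) and the Cauchy-Schwarz inequality give

$$\int_{|x|>X}|U(x,p\mathbf 1)|\,dx\le\sqrt{2d}\,e^{C_2J-X^2/8}\le e^{-4C_2J}\qquad(1\le p\le2).\tag{10}$$

The region $\mathbb D=[-2X,2X]^d\times[1/2,3]^d$ corresponds to a subset of $[-r,r]^{2d}$. The Jacobian is $\prod_j(s^{3/2}\tau_j^{-3})$. Hence the transformed sample has density at least $27^{-d}\kappa s^{3d/2}$ on $\mathbb D$, and $U$ is nonpositive at its points there.

Now let $i<I$ and $\delta=1/200$. We show successively, for $p=1,1+\delta,\dots,2-\delta$, that

$$\Gamma(p)\le e^{\delta K_{i+1}}\Gamma(p+\delta).\tag{11}$$

The preceding values of $p$ give $\Gamma(p)\ge e^{-K_{i+1}}\Gamma(1)\ge e^{-3C_2J}$. By (10), some $x_*$ with $|x_*|\le X$ has $|U(x_*,p\mathbf 1)|\ge cX^{-d}\Gamma(p)$. Let $x_0$ be a nearest integer point. Apply Lemma 3 with origin $(x_0,(p+4\delta)\mathbf 1)$, time length $4\delta$, and

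$$K=3K_i,\qquad a^2=4\delta K,\qquad\theta=\delta/(6B).$$

For small $\epsilon$, its boxes lie in $\mathbb D$, and (4) follows from (8). Convolution from time $\frac12\mathbf 1$ bounds the quantity $[U]_{48\delta}$ at this origin by

$$C\Gamma(1/2)\le Ce^{2K_i}\Gamma(p)\le e^{3K_i}|U(x_*,p\mathbf 1)|.$$

On the shorter box, convolution from time $(p+\delta)\mathbf 1$ gives $|U|\le C\Gamma(p+\delta)$. The lemma therefore yields

$$cX^{-d}\Gamma(p)\le Ce^{\delta K_{i+1}/2}\Gamma(p+\delta).$$

By (8), this implies (11). Multiplying the inequalities (11) gives (9) for $i+1$.

**Step 3: a box on which $U$ is positive.** Take $i=I$. For real $|b|\le1$, convolution from time $\frac12\mathbf 1$ gives $\|U(\cdot+\mathrm ib,\mathbf 1)\|_1\le Ce^{K_I}\Gamma(1)$. The three-lines theorem for $\mathcal L_1$-valued functions improves this to $C\Gamma(1)$ when $|b|\le1/K_I$. By Cauchy's estimate, each $x$-derivative of $U(\cdot,\mathbf 1)$ of total order $j\le3d$ has $\mathcal L_1$ norm at most $CK_I^j\Gamma(1)$. Convolution preserves this bound at all times $\tau\ge\mathbf 1$.

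Let $\mathbb Q=[0,\eta]^d\times[0,\eta^2]^d$ with $\eta\le1/K_I$, and put

$$O(x)=\max_{h\in\mathbb Q}|U((x,\mathbf 1)+h)-U(x,\mathbf 1)|.$$

By the fundamental theorem of calculus, $O(x)$ is bounded by a sum over the nonempty sets of coordinates. Each term is the integral of the modulus of the corresponding mixed derivative over the corresponding face of $\mathbb Q$ through the origin. A time derivative counts as two space derivatives, so $\int O\le CK_I\eta\,\Gamma(1)$. Choose $\eta=c/K_I$ to make this at most $\Gamma(1)/4$.

On the other hand, $\int U(x,\mathbf 1)\,dx>0$ and (10) give $\int_{|x|\le X}U(x,\mathbf 1)_+\,dx\ge\Gamma(1)/3$. Hence $U(x,\mathbf 1)>O(x)$ for some $|x|\le X$, and $U>0$ throughout $(x,\mathbf 1)+\mathbb Q$.

This box contains a cell of a fixed grid with half its side lengths. There are polynomially many such cells in $\mathbb D$. By (8), each has an expected number of at least $c(\lambda_I/K_I^3)^d\ge cn^{1/20}$ sample points. On the event that every cell is occupied, we have a contradiction. This proves (5).

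**Step 4: uniformity and separation.** By a union bound, (5) holds simultaneously at all points of $n^{-8}\mathbb Z^{2d}$ within distance $r$ of $\mathbb T$. Let $z\in\mathbb T$ and $u\in\mathcal P_k$ satisfy $u(z)>0$.

Let $\mathbb H$ be the product of $d$ copies of the convex heat ball

$$\{(y,t):-r^2\le t\le0,\ y^2\le|t|\log(r^2/|t|)\}.$$

The mean value formula [4, Sec. 2.3] states that $u(z)=\int_{\mathbb H}u(z+\cdot)\,d\mu$, where $\mu$ is the probability measure with density proportional to $\prod_jy_j^2/t_j^2$. Normalize $\max_{z+\mathbb H}|u|=1$. Markov's inequality for convex bodies [17] gives $\|\nabla u\|\le Ck^2$ on $z+\mathbb H$.

By convexity, $|u|\ge1/2$ on a ball of radius $ck^{-2}$ in $z+\mathbb H$. Hence $\int|u(z+\cdot)|\,d\mu\ge ck^{-8d}$. Since $u(z)>0$, we get $\max_{z+\mathbb H}u\ge ck^{-8d}$. Thus $u>0$ on a ball of radius $ck^{-8d-2}\ge cn^{-15/2}$ in $z+\mathbb H$. This ball contains a lattice point. By (5), $u(Z_i)>0$ for some $Z_i$ with $|Z_i-z|\le2r$.

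Since $\mathcal P_k$ contains the constants, we have proved the maximum principle

$$u(z)\le\max\{u(Z_i):|Z_i-z|\le2r\}\qquad(u\in\mathcal P_k,\ z\in\mathbb T).$$

By the separating hyperplane theorem (cf. [10]), evaluation at $z$ is a convex combination of the evaluations at these $Z_i$. The functions $z\mapsto\int x^b\varphi_z$ with $|b|\le k$ lie in $\mathcal P_k$, and $k\ge c\nu^{3/4}$. Theorem 3 follows. □

## 2.4 The Upper Bound

The passage from moments to densities is a standard Hermite argument (cf. [9]).

**Lemma 4.** *For each $\varrho\in(0,1/2]$, there is an $r>0$ with the following property. Let $z\in\mathbb T$, and let $\alpha\in\mathbb R^n$ be supported on $\{i:|Z_i-z|\le2r\}$. If $f_\alpha$ and $\varphi_z$ have the same moments for $|b|\le k$, then*

$$\chi^2(f_\alpha,\varphi_z)\le C\varrho^{2k}\Big(\sum_i|\alpha_i|\Big)^2.$$

*Proof.* Standardize $\varphi_z$. In one dimension, the orthonormal Hermite coefficients $c_b$ of $\varphi_{(y,1+t)}/\varphi_{(0,1)}$ satisfy

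$$\sum_bc_b\zeta^b/\sqrt{b!}=e^{y\zeta+t\zeta^2/2}.$$

Cauchy's estimate with radius $e\sqrt b/\varrho$ gives $|c_b|\le\varrho^b$ for all $b$, once $|y|$ and $|t|$ are small. In $d$ dimensions the coefficients multiply. Those of $f_\alpha/\varphi_z-1$ vanish for $|b|\le k$, and Parseval's identity gives the result. □

*Proof of Theorem 2(a).* Take $\varrho=1/2$ and $k=c\nu^{3/4}$. Theorem 3, Lemma 4 and the joint convexity of $\chi^2$ show that every finite mixture $f\in\mathcal M(\mathbb T)$ has an $\alpha\in\mathbb S_n$ with $\chi^2(f_\alpha,f)\le C4^{-k}$. Pointwise approximation by finite mixtures, compactness of $\mathbb S_n$ and Fatou's lemma extend this to all of $\mathcal M(\mathbb T)$.

It remains to reverse the arguments of $\chi^2$. Let $\bar v$ be the largest variance occurring in $\mathbb T$. With probability at least $1-e^{-cn}$, some sampled component $\psi$ has all its variances in $[2\bar v,3\bar v]$. Then $f\le C\psi$ uniformly over $\mathcal M(\mathbb T)$. The MM $g=(1-2^{-k})f_\alpha+2^{-k}\psi$ is at least $2^{-k}\psi$, so

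$$\chi^2(f,g)\le C2^k\chi^2(f_\alpha,f)+2^{1-k}\chi^2(f,\psi)\le C2^{-k}.\qquad\square$$

## 2.5 The Lower Bound

We prove Theorem 2(b) by constructing a caloric function that separates the target from all sampled components. Translate the parameter $z_0$ of the widest component to the origin of the $(y,t)$ coordinates. All sampled and target means satisfy $|y|\le R$ for a fixed $R$.

Put $T=\nu^{-1/2}$ and $\tau=t/T$. We shall choose integers $L$ and $m$, in that order. Both will have order $\sqrt\nu$, with $m\ge4L$ and $e^m\ge2e^{2R^2/T}$.

**Step 1: functions confined to a window of variances.** Work first in one coordinate. The entire function $S(\zeta)=\sinh\sqrt\zeta/\sqrt\zeta$ has positive Taylor coefficients. It satisfies

$$|S(\zeta)|\le\frac{e^{\operatorname{Re}\sqrt\zeta}}{\max(1,|\zeta|^{1/2})},\qquad S(\tau)\ge\max\big(1,\tfrac14e^{3\sqrt\tau/4}\big)\quad(\tau\ge0).\tag{12}$$

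For $0\le j<L$, use (2) to define caloric functions $u_j$ and $\beta$, even in $y$, by

$$u_j(0,t)=\tau^jS(\tau)^m,\qquad\beta(0,t)=S(\tau)^{2m}+2e^{3m}.$$

For real $\tau$ and $|\zeta-\tau|\le1$, we have $\operatorname{Re}\sqrt\zeta\le1+\sqrt{\tau_+}$. Thus (3) with $\rho=T$ gives, for $|y|\le R$,

$$\sum_{j<L}|u_j|\le\frac{e^{m(3+\sqrt{\tau_+})}}{\max(1,|\tau|-1)^{m/4}},\qquad|\beta-2e^{3m}|\le e^{m(3+2\sqrt{\tau_+})}.$$

For $\tau\ge0$, every term in the series (2) for $\beta$ is nonnegative, so $\beta\ge S(\tau)^{2m}$. For $\tau\le0$, the last display gives $\beta\ge e^{3m}$. Hence $\beta\ge\exp(m(\frac32\sqrt{\tau_+}-3))$ for all $\tau$, while $\beta\le e^{6m}$ for $\tau\le1$. It follows that

$$\sum_{j<L}|u_j|\le e^{6m}E(\tau)^m\beta,\qquad E(\tau)=e^{-\sqrt{\tau_+}/2}\max(1,|\tau|-1)^{-1/4}\le1.$$

Choose $A=A(d)$ so that $E(\tau)\le e^{-12d-2}$ for $|\tau|\ge A$.

Return to $d$ coordinates. Given real coefficients with $\max_b|c_b|=1$, put

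$$U=\sum_{|b|<L}c_b\prod_{j=1}^du_{b_j}(y_j,t_j),\qquad\mathcal B=e^{-(6d+2)m}\prod_{j=1}^d\beta(y_j,t_j).$$

For $|y|\le R$, we have shown that

$$\mathcal B>0,\qquad|U|\le\mathcal B\ \text{ if }|\tau|\ge A,\qquad\mathcal B\le e^{-2m}\ \text{ if }\tau\le\mathbf 1.\tag{13}$$

**Step 2: interpolation inside the window.** We make $U$ vanish at the components in the window. A random shift prevents it from also being too small at the target.

Let $\sigma$ be uniform on $[0,1]^d$, and consider the points $Z_i+(0,T\sigma)$. Let $\mathsf Q$ be the product of the law of $Y_i$ and the uniform law on $[-AT,AT]^d$. The PDF of each variance is at most $\omega^2/2$. Given $\sigma$, the law of a shifted point, restricted to the window $|\tau|\le A$, is therefore at most $(\omega^2AT)^d\mathsf Q$.

We can thus generate each shifted point by rejection sampling. Independently of $\sigma$, propose a draw from $\mathsf Q$ with probability $(\omega^2AT)^d$. Accept it with probability equal to the ratio of the two measures just compared. If no proposal is accepted, draw from the conditional law outside the window. The set $\Xi$ of proposals is independent of $\sigma$, contains every shifted point in the window, and has expected size $(\omega^2A\sqrt\nu)^d$.

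Take $L=\lceil2\omega^2A\sqrt\nu/\delta\rceil$. With probability at least $1-\delta/2$, the set $\Xi$ has fewer than $L^d$ points. In that case, choose the coefficients $c_b$, as a function of $\Xi$ alone, so that $U=0$ on $\Xi$.

Let $p(\sigma)=\sum_bc_b\sigma^b$. Cauchy's estimate and Bernstein's inequality give $\max_{[0,1]^d}|p|\ge e^{-3dL}$. The Remez inequality, applied one variable at a time, gives $|p(\sigma)|\ge e^{-CL}$ with conditional probability at least $1-\delta/2$, where $C=C(d,\delta)$. Choose $m\ge CL$. By (12), after changing the sign of $U$ if necessary, we have $U(0,T\sigma)\ge e^{-m}$.

Define $u(y,t)=(U-\mathcal B)(y,t+T\sigma)$. By (13), $u(Z_i)\le0$ for every $i$, and $u(z_0)\ge e^{-m}-e^{-2m}$. Every other target parameter $z_l$, once shifted, has $\tau\le\mathbf 1$ and, for large $n$, $|\tau|\ge A$. Hence $u(z_l)\ge-2e^{-2m}$, and

$$\sum_l\pi_lu(z_l)\ge\pi_0e^{-m}-2e^{-2m}\ge e^{-2m}.\tag{14}$$

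**Step 3: from separation to distance.** Put $k=m/\sqrt T$, which has order $n^{3/(4d)}$. Fix any $\rho>0$ and any bounded range of $t$. By (3) and (12),

$$|u(y,t)|\le\exp(Ck+2\|y\|^2/\rho)\qquad(y\in\mathbb R^d).\tag{15}$$

Let $g$ be the restriction of $u$ to zero variance. Solutions of the heat equation with this growth are determined by their initial values [4, Sec. 2.3]. Applying this in each coordinate gives $u(z)=\int g\varphi_z$ for every parameter $z$.

Fix $\alpha\in\mathbb S_n$, and put $\Delta=\|f-f_\alpha\|_1$. Let $v_*$ be the largest target variance. Let $w$ be the total weight of the components that have some variance above $8v_*$. Comparing the probabilities outside $[-x,x]^d$ gives

$$cw\,e^{-x^2/(8v_*)}\le Ce^{-x^2/(4v_*)}+\Delta\qquad(x\ge0).$$

Optimizing over $x$ yields $w\le C\sqrt\Delta$.

Delete these components from $f_\alpha$ to obtain $\tilde f$. Then $\|f-\tilde f\|_1\le C\sqrt\Delta$ and $\int g\tilde f\le0$. By (14), and by (15) with $\rho=128v_*$,

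$$e^{-2m}\le\int g(f-\tilde f)\le\|f-\tilde f\|_1^{1/2}\Big(\int g^2(f+\tilde f)\Big)^{1/2}\le e^{Ck}\Delta^{1/4}.$$

Thus $\Delta\ge e^{-Ck}$ for every $\alpha\in\mathbb S_n$. □

## 2.6 Kullback-Leibler Divergence and Signed Weights

The next corollary treats the criteria used in [15].

**Corollary 1.** *Let $f$ be a finite mixture with parameters in $\mathbb O$ and with a widest component, and let $\delta\in(0,1)$. There are $c,C>0$ such that, for all large $n$, the following hold with probability at least $1-\delta$.*

*(a) The infima over $\mathbb S_n$ of $\mathrm{KL}(f,f_\alpha)$, $\|f-f_\alpha\|_1$ and $\|f-f_\alpha\|_2$, all taken on $\mathbb R^d$, lie between $\exp(-Cn^{3/(4d)})$ and $\exp(-cn^{3/(4d)})$.*

*(b) On a given compact set $\mathbb X$ with nonempty interior, the smallest $\mathcal L_2(\mathbb X)$ error is at least $\exp(-Cn^{3/(4d)}\log n)$, where $C$ may depend on $\mathbb X$.*

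*Proof.* Put $D=f-f_\alpha$. We have $\|D\|_1^2/2\le\mathrm{KL}(f,f_\alpha)\le\chi^2(f,f_\alpha)$ and $\|D\|_2^2\le\omega^d\chi^2(f,f_\alpha)$. Moreover,

$$\|D\|_1=2\int D_+\le2\int\sqrt{f|D|}\le C\|D\|_2^{1/2}.$$

Part (a) now follows from Theorem 2.

For Part (b), put $k=n^{3/(4d)}$, and fix a ball in $\mathbb X$ with center $x_0$. Since $\int D_+\ge e^{-Ck}$ and $D_+\le f$, some $x_1$ within distance $C\sqrt k$ of $x_0$ has $D(x_1)\ge e^{-Ck}$. Parametrize a line through these points so that the diameter of the ball is $[-1,1]$ and $x_1$ corresponds to $\zeta_1$. On this line, $D$ is entire and bounded by $Ce^{C|\zeta|^2}$. The two-constants theorem on $\{0<G<G(\zeta_1)+1\}$ gives

$$\log|D(x_1)|\le Ck+\frac{\log\max_{[-1,1]}|D|}{G(\zeta_1)+1}.$$

As $G(\zeta_1)\le C\log k$, the maximum of $|D|$ on the ball is at least $e^{-Ck\log k}$. The functions $D$ are uniformly Lipschitz, which gives the $\mathcal L_2(\mathbb X)$ bound. □

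The same components converge strictly faster once the weights may be negative.

**Proposition 1.** *Let $f$ be a finite mixture with parameters in $\mathbb O$. There is a $c>0$ such that, with probability tending to one, some $\alpha\in\mathbb R^n$ with $\sum_i\alpha_i=1$ has $\|f-f_\alpha\|_1\le\exp(-cn^{1/d})$.*

*Proof.* It suffices to treat $f=\varphi_z$. By the Remez inequality, every $P\in\mathcal P_k$ has $|P|\ge e^{-C_3k}|P(z)|$ on at least half of any cube centered at $z$. Take a cube in $\mathbb O$ of radius $r$, where $r$ is small enough for Lemma 4 with $\varrho=e^{-C_3-1}$.

If $P(z)\ne0$, then one of $\pm P-e^{-C_3k}|P(z)|/2$ is positive on a quarter of the cube. For $k=c\nu$ with $c$ small, (N) gives $|P(z)|\le2e^{C_3k}\max_i|P(Z_i)|$ for all $P\in\mathcal P_k$, where the maximum is over the points in the cube. By duality, there are weights on these points that reproduce evaluation at $z$ and have $\sum_i|\alpha_i|\le2e^{C_3k}$. Lemma 4 gives $\|f-f_\alpha\|_1\le Ce^{-k}$. □

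# 3 Density Estimation

Let $X_1,\dots,X_N$ be a random sample from $f$, independent of the components. Let $\hat f$ be the maximum likelihood estimator of form (1), which is the estimator computed by the expectation-maximization algorithm of [15]. Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$.

**Proposition 2.** *(a) Let $f\in\mathcal M(\mathbb T)$ for a compact $\mathbb T\subset\mathbb O$. There is an $A$ such that, if $A(\log N)^{4d/3}\le n\le N$, then*

$$H^2(f,\hat f)=O_{\mathbb P}(n\log N/N).$$

*(b) Let $f$ be a finite mixture with a widest component. If $n=o((\log N)^{4d/3})$, then $N^\eta\inf_{\alpha\in\mathbb S_n}H(f,f_\alpha)\to\infty$ in probability, for every $\eta>0$.*

*Proof.* Part (b) follows from Theorem 2(b), the inequality $\|f-g\|_1\le2H(f,g)$, and the monotonicity of the infimum in $n$.

For Part (a), we use the usual bracketing argument (cf. [18]). For large $A$, Theorem 2(a) gives, with probability tending to one, an MM $f_*$ with $\chi^2(f,f_*)\le1/N$. Condition on such components. Then $\mathbb E\prod_j(f/f_*)(X_j)\le e$. Hence $\prod_j(\hat f/f)(X_j)\ge\delta/e$ with probability at least $1-\delta$.

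Round all weights upward to multiples of $1/(nN)$. This produces at most $(nN+1)^n$ functions $g$, each with integral at most $1+1/N$. By a first-moment bound, with probability at least $1-\delta$ they all satisfy

$$\prod_j\sqrt{(g/f)(X_j)}\le\delta^{-1}(nN+1)^n\Big(\int\sqrt{fg}\Big)^N.$$

On both events, the rounding $\hat g\ge\hat f$ has $1-\int\sqrt{f\hat g}\le C_\delta n\log N/N$. Therefore $H^2(f,\hat g)\le2C_\delta n\log N/N+1/N$. Since $H^2(\hat f,\hat g)\le1/N$, the result follows. □

For targets covered by both parts, a large multiple of $(\log N)^{4d/3}$ components thus gives squared Hellinger error $O_{\mathbb P}((\log N)^{1+4d/3}/N)$. With a smaller order of components, no method of fitting the proportions attains any polynomial rate.

# 4 Conclusions

For normal mixtures with parameters in a compact subset of the interior of the sampled region, the Monte Carlo guarantee of [15] can be replaced by a stretched exponential one. The convergence is to the target itself, and the scale range $\omega$ need not grow. The exponent $3/(4d)$ is optimal even for a single normal target, for which signed weights attain the larger exponent $1/d$.

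Our results concern normal components in fixed dimension, and we have not optimized the constants. On a compact domain, the exponents in our upper and lower $\mathcal L_2$ bounds differ by a factor $\log n$. The lower bound also uses a widest component. We do not know whether multivariate mixtures with incomparable covariance matrices can be approximated faster.

# References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[2] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[3] H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Inventiones Mathematicae*, 93, 1988.

[4] L. C. Evans. *Partial Differential Equations*. Second edition, American Mathematical Society, 2010.

[5] S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

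[6] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

[7] B. Igelnik and Y.-H. Pao. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. *IEEE Transactions on Neural Networks*, 6, 1995.

[8] L. H. Loomis. A note on the Hilbert transform. *Bulletin of the American Mathematical Society*, 52, 1946.

[9] Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[10] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz-Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 70, 2001.

[11] F. Nazarov, L. Polterovich, and M. Sodin. Sign and area in nodal geometry of Laplace eigenfunctions. *American Journal of Mathematics*, 127, 2005.

[12] D. Needell, A. A. Nelson, R. Saab, P. Salanevich, and O. Schavemaker. Random vector functional link networks for function approximation on manifolds. arXiv:2007.15776, 2020.

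[13] S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

[14] H. D. Nguyen, T. Nguyen, J. Westerhout, and X. Guo. Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612, 2025.

[15] H. D. Nguyen, D. Wang, and G. J. McLachlan. Randomized mixture models for probability density approximation and estimation. arXiv preprint, April 2018.

[16] D. V. Widder. *The Heat Equation*. Academic Press, 1975.

[17] D. R. Wilhelmsen. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 11, 1974.

[18] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 1995.
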